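# RESOURCE CONSTRAINED JOINT REPLENISHMENT WITH SUBMODULAR ORDERING COSTS: THE EXACT RELAXATION GAP OF STATIONARY POLICIES

Claude

*Autonomous unpublished manuscript*

For lot sizing with a submodular ordering cost and several resource constraints, Teo and Bertsimas round a convex relaxation and lose a factor of $1/\ln 2\approx1.44$. We determine how far this factor can be reduced in the joint replenishment case, where there are no precedence arcs. With a variable base period, the worst-case ratio of the best stationary policy to the relaxation is exactly $5/(6\ln2)\approx1.2022$. The upper bound extends a rounding of Segev to submodular costs. Our main result is the matching lower bound, which holds for all stationary policies, with arbitrary real order intervals and phases. We also show that the rounding of Teo and Bertsimas is worst-case optimal among stationary policies when ordering accounts for at least one third, and less than one half, of the value of the relaxation. With a fixed base period, the best stationary policy is NP-hard to approximate within any constant factor below 2, and this threshold is tight.

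## 1. INTRODUCTION

A set $N=\{1,\dots,n\}$ of items faces constant demand over an infinite horizon, and shortages are not allowed. Ordering a set $S$ of items at the same instant costs $K(S)$. The function $K$ is nondecreasing and submodular, with $K(\emptyset)=0$ and $K(\{j\})>0$. A *stationary policy* orders item $j$ at the nonnegative points of a progression $X_j=\phi_j+T_j\mathbb Z$, with order interval $T_j>0$ and phase $\phi_j$. Its average holding cost is $H(T)=\sum_jH_jT_j$, where $H_j>0$. The policy is *feasible* if

$$\sum_j a_{ij}/T_j\le A_i,\qquad i=1,\dots,m,\tag{1}$$

where $a_{ij}\ge0$ and $A_i>0$. Let $Z_S$ be the infimum of the long-run average ordering and holding cost over feasible stationary policies. Until §5 the base period is variable, so the $T_j$ may be any positive reals.

The standard relaxation of this problem is

$$(P_R)\qquad Z_R=\min\{F(T)+H(T):\ T>0\text{ satisfies (1)}\},$$

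where

$$F(T)=\max_{k\in\mathcal P}\sum_j\frac{k_j}{T_j},\qquad \mathcal P=\Big\{k\ge0:\ \sum_{j\in S}k_j\le K(S)\ \text{ for all }S\subseteq N\Big\}.$$

In the frequencies $1/T_j$ the constraints are linear and the objective is strictly convex. Hence $(P_R)$ has a unique optimal solution $T^*$. Given an oracle for $K$, the ellipsoid method solves $(P_R)$ to any prescribed relative accuracy in polynomial time.

Without resource constraints, power-of-two policies are 98% effective (Roundy 1985; Federgruen et al. 1992 for submodular costs). Under (1), Roundy (1989) obtained the factor $1/\ln2$ for linear ordering costs in multistage networks. Teo and Bertsimas (2001, Theorem 5) extended this factor to submodular costs by randomized rounding. Our model is theirs with no precedence arcs, so the items interact only through $K$ and (1), and policies need not be nested. We know of no better factor for general submodular $K$.

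More is known for the classical cost $K(S)=K_0+\sum_{j\in S}K_j$. Segev (2025) lowered the factor to 1.417. Using randomly shifted, interleaved geometric grids, Segev (2026) then reached

$$\rho=\frac5{6\ln 2}\approx1.2022 .$$

These two results are quoted from memory, and the second paper was not available to us for a detailed comparison. We regard the grid of §2, and $\rho$ as an upper bound, as his. Intervals of the forms $2^\ell$ and $3\cdot2^\ell$ already appear in Teo and Bertsimas (2001, §4), there as two alternative policies.

It is not evident that such improvements should stop at $\rho$. One could add the multipliers 5 or 7, abandon the doubling structure, or stagger the orders. The ordering cost of such a policy depends on the densities of unions of arithmetic progressions, and a lower bound must control all these unions at once. Our results are the following.

1. The supremum of $Z_S/Z_R$ is exactly $\rho$ (Theorem 3). The upper bound needs only one short inequality beyond the grid. The lower bound is the main contribution. It holds already for retailers along a single road, each with a minimum order quantity.

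2. Let $\Gamma(\theta)$ be the supremum of $Z_S/Z_R$ over instances with *ordering share* $F(T^*)/Z_R=\theta$. Then $\Gamma(\theta)=(1-\theta/2)/\ln2$ for $1/3\le\theta<1/2$, which is the ratio that the algorithm of Teo and Bertsimas attains. As $\theta\to0$, $\Gamma(\theta)=1+\theta^{1/2+o(1)}$ (Theorem 4).

3. With a fixed base period, the threshold for polynomial-time approximation of the best stationary policy is 2, unless P = NP (Theorem 5).

All our lower bounds concern stationary policies, for which (1) is formulated, and they let the number of constraints grow. We give the rounding in §2 and the lower bound in §3. The ordering share is studied in §4 and the fixed base model in §5.

## 2. RANDOMIZED ROUNDING WITH SUBMODULAR ORDERING COSTS

For a set of times $X$, let $\delta(X)=\lim_{L\to\infty}|X\cap[0,L]|/L$. An intersection of progressions is empty, a single point, or a progression. By inclusion–exclusion, all the densities and average costs used below exist.

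Given a numbering of the items, put

$$k_j=K(\{1,\dots,j\})-K(\{1,\dots,j-1\}).$$

By Edmonds (1970), $k\in\mathcal P$, and $F(T)=\sum_jk_j/T_j$ whenever $T_1\le\dots\le T_n$.

**Proposition 1.** *The average ordering cost of a stationary policy with intervals $T$ is at least $F(T)$. For any numbering of the items, it is at most*

$$\sum_jk_j\,\delta(X_j\cup\dots\cup X_n).\tag{2}$$

*In particular, $Z_S\ge Z_R$.*

**Proof.** For each $k'\in\mathcal P$, an order for $S$ costs at least $\sum_{j\in S}k'_j$. Averaging over time gives the lower bound. By monotonicity, the same order costs at most $K(\{1,\dots,\max S\})=\sum_{j\le\max S}k_j$. This sum contains $k_j$ exactly when the time of the order lies in $X_j\cup\dots\cup X_n$. □

**Algorithm A.**

1. Take a feasible solution $T$ of $(P_R)$, numbered so that $T_1\le\dots\le T_n$.
2. Draw $U$ uniformly from $[0,1)$. Set $Y=2^U$ and $\Lambda=\{2^\ell Y,\ 3\cdot2^\ell Y:\ \ell\in\mathbb Z\}$.
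3. Let $T_j^o$ be the least element of $\Lambda$ that is at least $T_j$. Use these intervals with all phases zero.

**Theorem 1.** *Algorithm A returns a feasible stationary policy whose expected cost is at most $\rho\,(F(T)+H(T))$.*

**Proof.** Since $T^o\ge T$, the constraints (1) hold. Write $T_j=2^\ell Yz$ with $z\in(3/2,3]$. Then $z$ has probability density $1/(z\ln2)$. Measure time in units of $2^\ell Y$, so that $\Lambda=\{\dots,3/2,2,3,4,6,8,\dots\}$.

If $z\le2$, item $j$ receives the interval 2, and the items $j,\dots,n$ are ordered only at multiples of 2 or 3. These times have density $2/3$. If $z>2$, item $j$ receives the interval 3, and the same items are ordered only at multiples of 3 or 4. These times have density $1/2$. Therefore

$$\frac{E(T_j^o)}{T_j}=\frac1{\ln2}\Big(\int_{3/2}^2\frac{2}{z^2}\,dz+\int_2^3\frac3{z^2}\,dz\Big)=\rho,$$

$$T_j\,E\big(\delta(X_j\cup\dots\cup X_n)\big)\le\frac1{\ln2}\Big(\int_{3/2}^2\frac23\,dz+\int_2^3\frac12\,dz\Big)=\rho .$$

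The theorem follows from (2). □

**Derandomization.** Each multiplier $T_j^o/Y$ changes at most twice as $Y$ runs through $[1,2)$. On each of the at most $2n+1$ resulting intervals, the cost bound in the proof has the form $\alpha/Y+\beta Y$. With the multipliers held fixed, feasibility and the bound extend to the closure of the interval. Minimizing over each closure gives a deterministic algorithm with the same guarantee.

## 3. A MATCHING LOWER BOUND

### 3.1. Retailers on a Line

Fix $q>1$ and $0<\lambda\le1$. Put $t_i=q^i$ for $0\le i\le n$, and $R=t_n$. The instance $I(n,q,\lambda)$ has

$$K(S)=\lambda\Big(\max_{i\in S}t_i-1\Big)\quad(S\ne\emptyset),\qquad H_i=\frac1{t_{i-1}}-\frac1{t_i},$$

and the $n$ resource constraints $1/T_i\le1/t_i$. Thus a delivery pays for the distance to the farthest retailer served, and each retailer has a minimum order quantity.

Here $k_i=\lambda(t_i-t_{i-1})$, and $K(S)$ is the sum of the $k_i$ for which $S$ meets $\{i,\dots,n\}$. So $K$ is nondecreasing and submodular, and (2) is the exact ordering cost.

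We have $k_i/t_i=\lambda(q-1)/q<q-1=H_it_i$. Hence $k_i/T_i+H_iT_i$ is increasing for $T_i\ge t_i$. Also $F(T)\ge\sum_ik_i/T_i$, with equality at $T=t$. It follows that $T^*=t$, and

$$Z_R=n(q-1)\Big(1+\frac\lambda q\Big),\qquad \theta=\frac\lambda{q+\lambda}.\tag{3}$$

For the rest of §3, fix a feasible stationary policy and let $C$ be its cost. For $t\in(t_{i-1},t_i]$, put $T(t)=T_i$ and $D(t)=\delta(X_i\cup\dots\cup X_n)$. Then

$$C=\int_1^R\Big(\frac{T(t)}{t^2}+\lambda D(t)\Big)dt.\tag{4}$$

The step function $t\mapsto\min_{t'\ge t}T(t')$ is nondecreasing and is at least $t$. Let its values be $p_1<\dots<p_s$, with $p_j$ taken on $(\tau_{j-1},\tau_j]$, where $1=\tau_0<\dots<\tau_s=R$. We call this interval *block $j$*. The item $i$ with $t_i=\tau_j$ has $T_i=p_j$, and we write $P_j$ for its progression. Define

$$d_j=p_j\,\delta(P_j\cup\dots\cup P_s),\qquad u_j=\frac{p_j}{\tau_j},\qquad v_j=\frac{p_j}{\tau_{j-1}},\qquad r_j=\frac{p_{j+1}}{p_j}\quad(j<s).$$

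By convention, $r_s=2$ and $v_{s+1}=2u_s$. For every $j\le s$ we then have

$$d_j\ge1,\qquad 1\le u_j<v_j,\qquad v_{j+1}=r_ju_j\ge\max\{r_j,u_j\}.\tag{5}$$

Finally, put

$$c=\frac{1+\lambda/2}{\ln2},\qquad G_d(w)=w-1+\lambda d\Big(1-\frac1w\Big)-c\ln w\quad(w\ge1).$$

**Proposition 2.** $\displaystyle C-c\ln R\ \ge\ \sum_{j=1}^s\big(G_{d_j}(v_j)-G_{d_j}(u_j)\big).$

**Proof.** On block $j$ we have $T(t)\ge p_j$ and $D(t)\ge d_j/p_j$. Substituting $w=p_j/t$, the block contributes at least $\int_{u_j}^{v_j}(1+\lambda d_j/w^2)\,dw$ to (4). Subtract $c\ln(v_j/u_j)=c\ln(\tau_j/\tau_{j-1})$ and sum over $j$. □

We use two properties of $G_d$ repeatedly. First,

$$wG_d'(w)=w+\frac{\lambda d}{w}-c.\tag{6}$$

So $G_d'$ increases with $d$, and so does $G_d(v)-G_d(u)$ when $u<v$. Second, if $\lambda d\le1$, then (6) is increasing in $w\ge1$, so $G_d$ is a convex function of $\ln w$. Since $G_d(1)=0$,

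$$G_d(u)\le\max\{0,G_d(w)\}\qquad\text{for }1\le u\le w\text{ and }\lambda d\le 1.\tag{7}$$

### 3.2. Overlaps of Arithmetic Progressions

A small ratio $r_j$ saves holding cost. The next proposition shows that it also forces a large $d_j$, whatever the phases are.

**Proposition 3.** *Let $j<s$.*

*(a) If $r_j$ is less than $2$, $3/2$, $4/3$ or $5/4$, then $d_j$ is at least $4/3$, $3/2$, $8/5$ or $5/3$, respectively.*

*(b) If $3/2<r_j<5/3$, then $d_j\ge3/2$.*

*(c) If $r_j=3/2$ and $d_j<3/2$, then $r_{j+1}=4/3$ or $r_{j+1}\ge5/3$.*

**Proof.** If $r_j$ is irrational, then $P_j$ and $P_{j+1}$ share at most one point. So $d_j\ge1+1/r_j$, which gives (a) and (b) in this case. Otherwise write $r_j=a/b$ in lowest terms. The intersection of $P_j$ and $P_{j+1}$ is empty or has period $ap_j$, so

$$d_j\ge1+\frac{b-1}a.$$

(a) Suppose that $r_j<\ell/(\ell-1)$ for an integer $\ell\ge2$. Then $(\ell-1)(b+1)\le(\ell-1)a\le\ell b-1$, and so $b\ge\ell$. Since $(b-1)/(\ell b-1)$ increases with $b$,

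$$\frac{b-1}a\ge\frac{(\ell-1)(b-1)}{\ell b-1}\ge\frac{\ell-1}{\ell+1}.$$

Take $\ell=2,3,4,5$.

(b) The only fraction in $(3/2,5/3)$ with $b\le5$ is $8/5$, and it has $(b-1)/a=1/2$. For $b\ge6$ we have $(b-1)/a=(1-1/b)/r_j>\frac56\cdot\frac35=\frac12$.

(c) If $j+1=s$, then $r_{j+1}=2$. Otherwise scale time so that $p_j=2$ and $p_{j+1}=3$. Suppose, for a contradiction, that $x=p_{j+2}$ lies in $(3,5)$ and $x\neq4$.

By hypothesis, $\delta(P_j\cup P_{j+1}\cup P_{j+2})<3/4$. So $P_j$ and $P_{j+1}$ meet, since otherwise their union would have density $5/6$. Their union therefore has density $2/3$. Call a point of $P_{j+2}$ *new* if it lies outside this union. It suffices to show that the new points have density greater than $1/12$.

If $x$ is irrational, all but at most two points of $P_{j+2}$ are new, and $1/x>1/5$. So let $b$ and $b'$ now denote the reduced denominators of $x/2$ and $x/3$. The range of $x$ gives $b\ge3$ and $b'\ge2$. The progressions $P_j$ and $P_{j+1}$ contain at most the fractions $1/b$ and $1/b'$ of the points of $P_{j+2}$. If $P_{j+2}$ misses one of them, the new points thus have density at least $1/(2x)>1/10$.

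In the remaining case the three progressions meet pairwise. After a translation and a scaling they are residue classes of integers. By the Chinese remainder theorem for general moduli, they have a common point. Counting from this point, the $\ell$th point of $P_{j+2}$ is new unless $b\mid\ell$ or $b'\mid\ell$.

If $b'=2$, then $x=9/2$ and $b=4$, and the new points have density $1/9$. If $b'\ge3$, their density is at least

$$\frac1x\Big(1-\frac1b\Big)\Big(1-\frac1{b'}\Big)>\frac4{45}>\frac1{12}.\qquad\square$$

### 3.3. A Potential Function

Individual terms in Proposition 2 can be negative. The idea is that a block with a small $d_j$ forces a large $v_{j+1}$, which makes the next block expensive. We transfer this cost through a nondecreasing function $\Phi$ on $[1,\infty)$. It acts as a dual certificate for a minimum mean cycle problem with a continuum of states. Bienkowski et al. (2015) used a finite problem of that kind to bound an integrality gap for joint replenishment with deadlines.

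Define the *slack* of block $j$ by

$$S_j=G_{d_j}(v_j)-G_{d_j}(u_j)+\Phi(v_{j+1})-\Phi(v_j).$$

If $0\le\Phi\le1/6$, then Proposition 2 and telescoping give

$$C\ge c\ln R-\frac16+\sum_jS_j.\tag{8}$$

Call a pair $(e,\sigma)$ *admissible* for $\Phi$ if

(i) $G_e-\Phi$ is nonincreasing on $[1,\sigma]$ and nondecreasing on $[\sigma,\infty)$, and

(ii) $G_e(u)\le G_e(\sigma)$ for $1\le u\le\sigma$.

The pair *covers* block $j$ if $d_j\ge e$ and $v_{j+1}\ge\sigma$.

**Proposition 4.** *If an admissible pair covers block $j$, then $S_j\ge0$.*

**Proof.** Let $\Psi=G_e-\Phi$. Since $d_j\ge e$,

$$S_j\ge\Psi(v_j)-G_e(u_j)+\Phi(v_{j+1}).$$

If $u_j\ge\sigma$, then $\Psi(v_j)\ge\Psi(u_j)$ by (i). Hence $S_j\ge\Phi(v_{j+1})-\Phi(u_j)\ge0$ by (5).

If $u_j<\sigma$, we use $\Psi(v_j)\ge\Psi(\sigma)$ and $\Phi(v_{j+1})\ge\Phi(\sigma)$. These give $S_j\ge G_e(\sigma)-G_e(u_j)\ge0$ by (ii). □

**Theorem 2.** *Let $1/2\le\lambda\le1$. Every feasible stationary policy for $I(n,q,\lambda)$ costs at least*

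$$\frac{1+\lambda/2}{\ln2}\,\ln R-\frac16 .$$

**Proof.** Feasibility does not depend on $\lambda$. For a fixed policy, both the cost and the claimed bound are affine in $\lambda$. It is therefore enough to treat the two endpoints.

*Case (a): $\lambda=1$.* Here $c=2.164\ldots$. Let $\Phi(1)=0$, with $\Phi'=\max\{0,G_1'\}$ on $[1,2)$ and $\Phi'=0$ afterwards.

By (6), $G_1'>0$ on $[2,\infty)$. Also $G_1(2)=0$. With (7), this shows that $(1,2)$ is admissible.

Next, $w+4/(3w)\ge4/\sqrt3>c$, so $G_{4/3}'\ge\max\{0,G_1'\}\ge\Phi'$. Thus $(4/3,1)$ is admissible, and $0\le\Phi\le G_{4/3}(2)=1/6$.

The first pair covers the blocks with $r_j\ge2$. By Proposition 3(a), the second covers all the others. The bound follows from Proposition 4 and (8).

*Case (b): $\lambda=1/2$.* Here $c=1.803\ldots$ and $c\ln w=\frac54\log_2w$. We have $G_d(2)=(d-1)/4$, and we need five further values:

$$\begin{aligned}
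G_{8/5}(5/4)&=\tfrac{41}{100}-\tfrac54\log_2\tfrac54=0.0075\ldots,\\
G_{3/2}(4/3)&=\tfrac{25}{48}-\tfrac54\log_2\tfrac43=0.0020\ldots,\\
G_{4/3}(5/3)&=\tfrac{14}{15}-\tfrac54\log_2\tfrac53=0.0121\ldots,\\
G_{4/3}(3/2)&=\tfrac{13}{18}-\tfrac54\log_2\tfrac32=-0.0089\ldots,\\
G_{1}(3/2)&=\tfrac23-\tfrac54\log_2\tfrac32=-0.0645\ldots.
\end{aligned}\tag{9}$$

The quantity $w+d/(2w)$ is at least $11/6>c$ at each of the points $(d,w)=(5/3,1)$, $(3/2,5/4)$, $(4/3,4/3)$, $(1,3/2)$. By (6),

$$G_{5/3},\ G_{3/2},\ G_{4/3},\ G_1\ \text{ are increasing from }\ 1,\ \tfrac54,\ \tfrac43,\ \tfrac32\ \text{ onward, respectively.}\tag{10}$$

Define $\Phi(1)=0$ and

$$\Phi'(w)=\begin{cases}\max\{0,G_{8/5}'(w)\},&1\le w<5/4,\\ G_{3/2}'(w),&5/4\le w<4/3,\\ G_{4/3}'(w),&4/3\le w<2,\\ 0,&w\ge2.\end{cases}$$

By (6) and (10), $0\le\Phi'\le G_{5/3}'$. So $\Phi$ is nondecreasing, and $0\le\Phi\le G_{5/3}(2)=1/6$.

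Each pair in the table below is admissible. Property (i) follows by comparing $e$ with the subscripts in the definition of $\Phi'$, using (10) where $\Phi'=0$. Property (ii) follows from (7), because $G_e(\sigma)\ge0$ in every row. The right column follows from (5) and Proposition 3(a).

| $(e,\sigma)$ | Blocks covered include those with |
|---|---|
| $(1,\,2)$ | $r_j\ge2$ |
| $(4/3,\,5/3)$ | $r_j<2$ and $v_{j+1}\ge5/3$, in particular $5/3\le r_j<2$ |
| $(3/2,\,4/3)$ | $4/3\le r_j<5/3$ and $d_j\ge3/2$ |
| $(8/5,\,5/4)$ | $5/4\le r_j<4/3$ |
| $(5/3,\,1)$ | $r_j<5/4$ |

By Proposition 3(a) and (b), the condition $d_j\ge3/2$ in the third row can fail only when $r_j=3/2$. Hence $S_j\ge0$ unless

$$r_j=3/2,\qquad 4/3\le d_j<3/2,\qquad 3/2\le v_{j+1}<5/3 .$$

Call such a block *exceptional*. It is not the last block, and by Proposition 3(c) its successor is not exceptional. The pairs formed by an exceptional block and its successor are therefore disjoint. It remains to prove that $S_j+S_{j+1}\ge0$ for every exceptional $j$.

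Write $W=G_{4/3}$, and let

$$v=v_{j+1},\qquad u=u_{j+1},\qquad d=d_{j+1},\qquad r=r_{j+1},\qquad v'=v_{j+2}=ru.$$

The function $W-\Phi$ is constant on $[4/3,2]$ and attains its global minimum there. Also $u_j=2v/3<3/2$, so $W(u_j)\le0$ by (7) and (9). Consequently

$$S_j\ge(W-\Phi)(v_j)-W(u_j)+\Phi(v)\ge(W-\Phi)(v)+\Phi(v)=W(v).$$

Since $v'\ge r\ge4/3$, we have $\Phi(v')-\Phi(v)=W(\min\{v',2\})-W(v)$. Therefore

$$S_j+S_{j+1}\ge G_d(v)-G_d(u)+W(\min\{v',2\}).\tag{11}$$

By Proposition 3(c), one of the following three situations occurs.

* **$r\ge2$.** We have $G_1(u)\le0$ by (7), and $G_1(v)\ge G_1(3/2)$ by (10). So the right side of (11) is at least $G_1(3/2)+W(2)=G_1(3/2)+1/12>0$.

* **$r<2$ and $v'\ge5/3$.** Then $d\ge4/3$. By (7) and (10),
$$G_d(v)-G_d(u)\ge W(v)-W(u)\ge\min\{0,W(v)\}\ge W(3/2).$$
So the right side of (11) is at least $W(3/2)+W(5/3)$, which is positive by (9).

* **$r=4/3$ and $v'<5/3$.** Then $d\ge3/2$, and $G_{3/2}(v)\ge G_{3/2}(3/2)$ by (10). So the right side of (11) is at least
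$$G_{3/2}(3/2)-G_{3/2}(u)+W(4u/3)=\frac u3+\frac1{4u}+\frac23-c\ln2=\frac{(u-1)(4u-3)}{12u}\ge0 .$$

Thus $\sum_jS_j\ge0$, and (8) completes the proof. □

**Theorem 3.** *Over all instances of the variable base model of §1, $\sup Z_S/Z_R=5/(6\ln2)$. For each $n$ there is an instance with $n$ items and $n$ constraints for which $Z_S/Z_R\ge 5/(6\ln 2)-O(n^{-1/2})$.*

**Proof.** Theorem 1 applied to $T^*$ gives $Z_S\le\rho Z_R$. For the converse, take $\lambda=1/2$ and $q=1+n^{-1/2}$. Then $Z_R\le\frac32\sqrt n$ by (3), and $\ln R=n\ln q\ge\sqrt n-\frac12$. Theorem 2 gives

$$Z_S\ge\tfrac32\rho\big(\sqrt n-\tfrac12\big)-\tfrac16.\qquad\square$$

**Remark 1.** At $\lambda=1/2$, two different families of policies meet Theorem 2 to first order as $q\to1$ and $R\to\infty$. Power-of-two policies correspond to the identity $G_1(2)=0$. The grid of Algorithm A corresponds to $G_{3/2}(3/2)+G_{4/3}(4/3)=0$, which is the last situation in the proof with $u=1$.

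## 4. DEPENDENCE ON THE ORDERING SHARE

Multiplying all intervals by a common factor greater than 1 preserves (1). Optimality of $T^*$ thus forces $F(T^*)\le H(T^*)$, so the ordering share $\theta$ never exceeds $1/2$.

For small $\theta$ we use the following consequence of a theorem of Dyer and Harman (1986). For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that any distinct positive integers $n_1,\dots,n_M$ satisfy

$$\sum_{i,l=1}^M\frac{\gcd(n_i,n_l)}{\sqrt{n_in_l}}\le C_\varepsilon M^{1+\varepsilon}.\tag{12}$$

**Theorem 4.** *In the variable base model of §1, the following hold.*

*(a) For $1/3\le\theta<1/2$, $\ \Gamma(\theta)=(1-\theta/2)/\ln2$. Power-of-two policies achieve this guarantee.*

*(b) For each $\varepsilon\in(0,1)$ and all sufficiently small $\theta>0$, $\ 1+\theta^{1/2+\varepsilon}\le\Gamma(\theta)\le1+2\sqrt\theta$.*

**Proof.** (a) Run Algorithm A on $T^*$ with the smaller grid $\{2^\ell Y:\ell\in\mathbb Z\}$. This is Algorithm C of Teo and Bertsimas (2001). With $z\in(1,2]$, the two expectations in the proof of Theorem 1 become

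$$\frac1{\ln2}\int_1^2\frac2{z^2}\,dz=\frac1{\ln2}\qquad\text{and}\qquad\frac1{\ln2}\int_1^2\frac12\,dz=\frac1{2\ln2}.$$

The expected cost is thus at most $Z_R(1-\theta/2)/\ln2$.

For the converse, take $\lambda=q\theta/(1-\theta)$, which lies in $[1/2,1]$ when $q$ is close to 1. By (3), the instance has share $\theta$ and $Z_R=n(q-1)/(1-\theta)$. Apply Theorem 2, let $n\to\infty$, and then let $q\to1$.

(b) For the upper bound, round $T^*$ up to the grid $\{2^{\ell/M}:\ell\in\mathbb Z\}$, where $M$ is a positive integer. Grids of this kind are also used by Segev (2026). Each interval grows by a factor of at most $2^{1/M}\le1+1/M$. Every grid point that is at least $T_j^*$ is a multiple of one of the $M$ smallest such points. So, with the items sorted by $T^*$, the density in (2) is at most $M/T_j^*$. Hence

$$Z_S/Z_R\le\theta M+(1-\theta)(1+1/M)\le1+\theta(M-1)+1/M.$$

Take $M=\lceil\theta^{-1/2}\rceil$.

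For the lower bound, take $n$ even, $q=4^{1/n}$ and $\lambda=q\theta/(1-\theta)$. Then $R=4$, $t_{n/2}=2$, and $\theta\le\lambda\le1$ for small $\theta$. Given a feasible stationary policy, let $M\ge0$ be the number of distinct values in $(2,5]$ among the $T_i$ with $i>n/2$.

A point $t\in(2,4]$ with $T(t)-t<1/(M+1)$ lies within $1/(M+1)$ below one of these $M$ values. Such points have total length less than 1. Since $T(t)\ge t$ everywhere, the holding cost in (4) is at least $\ln4+1/(16(M+1))$.

If $M\ge1$, choose progressions $Q_1,\dots,Q_M$ of items $i>n/2$, one for each value. Intersections of incommensurable progressions have density zero. Within a commensurability class, write the periods as $n_ig$ with distinct positive integers $n_i$. As all the periods exceed 1,

$$\delta(Q_i\cap Q_l)\le\frac{\gcd(n_i,n_l)}{g\,n_in_l}\le\frac{\gcd(n_i,n_l)}{\sqrt{n_in_l}}.$$

Apply (12) to each class and use the Cauchy–Schwarz inequality. For $t\in(1,2]$ this gives

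$$D(t)\ge\frac{\big(\sum_i\delta(Q_i)\big)^2}{\sum_{i,l}\delta(Q_i\cap Q_l)}\ge\frac{M^{1-\varepsilon}}{25\,C_\varepsilon}.$$

So for every $M\ge0$ the policy costs at least

$$\ln4+\frac1{16(M+1)}+\frac{\theta M^{1-\varepsilon}}{25\,C_\varepsilon}\ \ge\ \big(1+\gamma\,\theta^{(1+\varepsilon)/2}\big)\ln4,$$

where $\gamma>0$ depends only on $\varepsilon$. The last step uses the second term when $M\le\theta^{-1/2}$ and the third term otherwise.

As $n\to\infty$, $Z_R\to\ln4/(1-\theta)$. Hence $\Gamma(\theta)\ge(1-\theta)(1+\gamma\theta^{(1+\varepsilon)/2})$, which exceeds $1+\theta^{1/2+\varepsilon}$ for small $\theta$. □

**Remark 2.** The power-of-two guarantee $(1-\theta/2)/\ln2$ approaches $1/\ln 2$ only as $\theta\to0$. In that limit the true gap tends to 1. The largest value of $\Gamma$ is attained at $\theta=1/3$, where the power-of-two guarantee equals $\rho$.

## 5. THE FIXED BASE PERIOD MODEL

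Suppose now that all intervals and phases must be integer multiples of a given period $T_L$. The grid can no longer be shifted, and neither $\rho$ nor $1/\ln2$ remains achievable.

We use a theorem of Dinur et al. (2005). Consider $\kappa$-uniform hypergraphs whose positive vertex weights sum to 1. For each $\kappa\ge3$ and $\eta>0$, it is NP-hard to distinguish those with a vertex cover of weight at most $1/(\kappa-1)+\eta$ from those in which every vertex cover has weight at least $1-\eta$.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$. In the fixed base model, with the number of constraints part of the input, the cost of the best feasible stationary policy can be approximated within $2+\varepsilon$ in polynomial time. It is NP-hard to approximate within $2-\varepsilon$, even when $K$ is linear.*

**Proof.** Add the constraints $T_j\ge T_L$ to $(P_R)$. By Proposition 1, the resulting value is still a lower bound. Compute a feasible $T$ within a factor $1+\varepsilon/2$ of this value, and round each $T_j$ up to the grid $\{2^\ell T_L:\ell\ge0\}$. The policy obtained is feasible. By (2), it costs at most $F(T)+2H(T)$.

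For hardness, take a hypergraph as above, with weights $w_j$. Create one item for each vertex, with $T_L=1$, $H_j=w_j$ and $K(S)=\eta\sum_{j\in S}w_j$. For each hyperedge $B$, impose

$$\sum_{j\in B}1/T_j\le|B|-\tfrac12 .$$

A vector $T$ of positive integers is feasible exactly when $\{j:T_j\ge2\}$ is a vertex cover. Its cost is $\sum_jw_j(T_j+\eta/T_j)$, for any phases.

If there is a cover of weight at most $1/(\kappa-1)+\eta$, set $T_j=2$ on the cover and $T_j=1$ elsewhere. The cost is then at most $1+1/(\kappa-1)+2\eta$. If every cover has weight at least $1-\eta$, every feasible stationary policy costs at least $2-\eta$. For large $\kappa$ and small $\eta$, the ratio of these two bounds exceeds $2-\varepsilon$. □

## 6. CONCLUDING REMARKS

For joint replenishment with submodular ordering costs and a variable base period, the factor 1.44 of Teo and Bertsimas can be lowered to $5/(6\ln2)$. No rounding to stationary policies can lower it further against the same relaxation, whatever intervals and phases it uses.

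Theorem 3 is a statement about $(P_R)$, and it does not exclude an algorithm with a better ratio to $Z_S$ proved through a stronger lower bound. Algorithm A does not produce nested policies, so it does not improve the factor for networks in which nesting is required. The exact value of $\Gamma(\theta)$ for $0<\theta<1/3$ remains open.

## REFERENCES

Bienkowski, M., J. Byrka, M. Chrobak, N. Dobbs, T. Nowicki, M. Sviridenko, G. Świrszcz, N. E. Young. 2015. Approximation algorithms for the joint replenishment problem with deadlines. *J. Scheduling* **18** 545–560. arXiv:1212.3233.

Dinur, I., V. Guruswami, S. Khot, O. Regev. 2005. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* **34** 1129–1146. arXiv:cs/0304026.

Dyer, T., G. Harman. 1986. Sums involving common divisors. *J. London Math. Soc.* (2) **34** 1–11.

Edmonds, J. 1970. Submodular functions, matroids and certain polyhedra. R. Guy et al., eds. *Combinatorial Structures and Their Applications*. Gordon and Breach, New York, 69–87.

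Federgruen, A., M. Queyranne, Y. S. Zheng. 1992. Simple power-of-two policies are close to optimal in a general class of production/distribution networks with general joint setup costs. *Math. Oper. Res.* **17** 951–963.

Roundy, R. O. 1985. 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Sci.* **31** 1416–1430.

Roundy, R. O. 1989. Rounding off to powers of two in continuous relaxations of capacitated lot sizing problems. *Management Sci.* **35** 1433–1442.

Segev, D. 2025. Improved approximation guarantees for joint replenishment in continuous time. *Math. Oper. Res.* doi:10.1287/moor.2024.0635.

Segev, D. 2026. Resource-constrained joint replenishment via power-of-$m^{1/k}$ policies. Preprint (cited from memory).

Teo, C. P., D. Bertsimas. 2001. Multistage lot sizing problems via randomized rounding. *Oper. Res.* **49** 599–608.
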